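\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Continuous minimal convex majorants and lower envelope representations without Lipschitz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which functions on a normed space are lower envelopes of their continuous minimal convex majorants. Gorokhovik obtained such a representation for upper semicontinuous functions that have a Lipschitz majorant. We replace the latter hypothesis by a dual condition that is necessary and sufficient on every normed space. On a separable space it reduces to boundedness from above on every ball of some fixed radius, and the majorants can be chosen with no loss in the radius. This simple criterion fails on every nonseparable space. Moreover, the representation can always be tested on subspaces of density less than an uncountable cardinal $\kappa$ if and only if $\kappa$ has a measure extension property. For regular $\kappa$ the property says that every $\kappa$-complete filter extends to a countably additive probability measure defined on all subsets.
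\end{abstract}

\noindent\textbf{AMS classification:} 49J52, 52A41, 46B26, 03E55

\section{Introduction}

It is classical that upper semicontinuous functions on a metric space are pointwise infima of continuous ones. On a normed space one may ask for these continuous functions to be convex. Questions of this type belong to abstract convexity \cite{Rub}, where infima of convex functions are known as inf-convex functions \cite{GRC}.

For positively homogeneous functions the answer goes back to 1982, when Demyanov and Rubinov \cite{DR} represented each such upper semicontinuous function on a Hilbert space as an infimum of continuous sublinear functions. Uderzo \cite{Ud} treated uniformly convex spaces in 2000. In 2018 Gorokhovik \cite[Theorem 4.8]{G18} gave a version that needs neither homogeneity nor any restriction on the normed space: a real-valued function is the lower envelope of its Lipschitz continuous \emph{minimal} convex majorants exactly when it is upper semicontinuous and has a Lipschitz majorant. In 2019 Gorokhovik and Tykoun \cite{GT} allowed infinite values; see also \cite[Theorem 3.2]{G22}. In 2026 Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} showed that norm cones generate the same class of functions.

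These theorems concern functions of at most linear growth. They do not cover $t\mapsto t^2$, although this function is its own minimal convex majorant. On Hilbert spaces there is a parallel result with quadratic majorants and quadratic growth \cite[Example 6.2]{Rub}. However, in infinite dimensions a continuous convex function may be unbounded on a ball, so no growth condition can give the exact hypothesis. On the other hand, some hypothesis is needed even for continuous functions on $\ell_2$ (Example \ref{ex:bad}).

The purpose of this paper is to find the exact hypothesis. We call a function \emph{representable} if it is the lower envelope of its real-valued continuous minimal convex majorants.

Section \ref{s2} is preparatory and adapts known arguments. It reduces representability to upper semicontinuity and the existence of one continuous convex majorant, in a form that contains the theorems of \cite{G18,GT} quoted above.

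Section \ref{s3} contains the characterization (Theorem \ref{th:main}). On any normed space, $f$ is representable if and only if it is upper semicontinuous and, at the points $x$ where $f$ is large, one can choose uniformly bounded functionals $\Phi(x)$ with $\langle\Phi(x),x\rangle=1$ that tend weak$^*$ to zero as $f(x)\to+\infty$. For separable spaces the answer is simpler: \emph{$f$ is representable if and only if it is upper semicontinuous and, for some $r>0$, bounded from above on each ball of radius $r$.} The bound may depend on the ball in an arbitrary way.

In Section \ref{s4} we ask whether the general case can be reduced to spaces of small density. The criterion by balls holds \emph{only} on separable spaces (Theorem \ref{th:nonsep}). We then prove (Theorem \ref{th:measure}) that representability is always determined by the subspaces of density less than $\kappa$ if and only if $\kappa$ has a measure extension property. Strongly compact cardinals have this property, while it is consistent with the usual axioms of set theory (ZFC) that no cardinal has it.

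Section \ref{s5} describes the points where the infimum is attained.

Several tools come from earlier work. The necessity of a common radius is essentially \cite[Lemma 5.1]{VZ1}, which Vesel\'y and Zaj\'i\v cek trace to Kopeck\'a and Mal\'y. The construction of a convex majorant from an increasing sequence of convex sets is a variant of Hartman's method \cite{Har}, as used in \cite[Theorems 4.1 and 4.3]{VZ2}. Weak$^*$ null families of functionals \cite{BMV} and compact convex sets with dense union \cite[Theorem 4.5]{VZ2} have been used to extend convex functions from subspaces. The complex counterpart of our majorization problem is plurisubharmonic domination \cite{Lem,Pat}. Characterizations of large cardinals by compactness properties are known in other settings \cite{BM,FH}. To our knowledge, Theorems \ref{th:main}, \ref{th:nonsep} and \ref{th:measure} are new.

\section{Continuous minimal convex majorants of functions}\label{s2}

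Throughout, $X$ is a real normed space with dual $X^*$ and closed unit ball $B$. We write $B(x,r)=x+rB$, $t^+=\max\{t,0\}$ and $\N=\{1,2,\dots\}$, and $d(x,C)$ is the distance from $x$ to $C$.

As in \cite{G18}, a function $f:X\to\R\cup\{-\infty\}$ with $f\not\equiv-\infty$ is called \emph{$u$-proper}. A \emph{convex majorant} of $f$ is a convex function $g:X\to\R\cup\{+\infty\}$ with $g\not\equiv+\infty$ and $g\ge f$. Continuous functions are always understood to be real-valued. The family of convex majorants that are minimal in the pointwise order is denoted by $\Sigma^+(f)$. For $0<R\le\infty$ we consider the subfamilies
$$
\Sigma^+_{Lip}(f)\subset\Sigma^+_R(f)\subset\Sigma^+_C(f)\subset\Sigma^+(f).
$$
The first three consist, respectively, of those members of $\Sigma^+(f)$ that are Lipschitz on $X$, Lipschitz on each ball of radius less than $R$, and continuous on $X$. Thus $f$ is \emph{representable} if $\Sigma_C^+(f)\ne\varnothing$ and
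\begin{equation}\label{e:rep}
f(x)=\inf_{g\in\Sigma^+_C(f)}g(x)\quad\text{for all }x\in X.
\end{equation}

We say that $f$ is \emph{$R$-bounded from above} if it is bounded from above on each ball of radius less than $R$.

\begin{lemma}\label{l:radius}
If a convex function $q:X\to\R$ is bounded from above on one ball of radius $s>0$, then it is Lipschitz on every ball of radius $r<s$.
\end{lemma}

\begin{proof}
Let $q\le M$ on $B(a,s)$. Fix $x\in X$ and $\rho\in(r,s)$, and put $t=\rho/s$, $z=(x-ta)/(1-t)$. Since $B(x,\rho)=tB(a,s)+(1-t)z$, we have $q\le tM+(1-t)q(z)$ on $B(x,\rho)$. The inequality $q(y)\ge2q(x)-q(2x-y)$ now shows that $|q|\le N$ on this ball for some $N$. For distinct $y,y'\in B(x,r)$, prolong the segment from $y$ to $y'$ by the length $\rho-r$. Monotonicity of slopes gives $q(y')-q(y)\le2N(\rho-r)^{-1}\|y'-y\|$.
\end{proof}

In particular, a function with a continuous convex majorant is $R$-bounded from above for some $R>0$.

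\begin{lemma}\label{l:min}
Let $q$ be a continuous convex majorant of a $u$-proper function $f$. Then there is $g\in\Sigma^+_C(f)$ with $g\le q$. If $q$ is $R$-bounded from above, then $g\in\Sigma^+_R(f)$. If $q$ is Lipschitz, then $g\in\Sigma^+_{Lip}(f)$.
\end{lemma}

\begin{proof}
Fix $a$ with $f(a)\in\R$. Every convex $g$ with $f\le g\le q$ satisfies $g(x)\ge2f(a)-q(2a-x)$. Hence the infimum of a nonempty chain of such functions is real-valued and convex, and it lies between $f$ and $q$. Zorn's lemma provides a minimal such function $g$, and clearly $g\in\Sigma^+(f)$. Its continuity and the assertion about $\Sigma_R^+(f)$ follow from Lemma \ref{l:radius}. If $q$ is $k$-Lipschitz, then for $t\ge1$
$$
g(x+v)-g(x)\le\frac{g(x+tv)-g(x)}t\le k\|v\|+\frac{q(x)-g(x)}t,
$$
and it remains to let $t\to\infty$.
\end{proof}

Let $\bar f(x)=\inf_{\delta>0}\sup_{B(x,\delta)}f$ be the upper semicontinuous closure of $f$.

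\begin{proposition}\label{p:env}
If a $u$-proper function $f$ has a continuous convex majorant $q$, then $\bar f$ is the lower envelope of $\Sigma^+_C(f)$. This family may be replaced by $\Sigma^+_R(f)$ if $q$ is $R$-bounded from above, and by $\Sigma^+_{Lip}(f)$ if $q$ is Lipschitz.
\end{proposition}

\begin{proof}
Every continuous majorant of $f$ majorizes $\bar f$. Conversely, fix $\bar x\in X$ and a real $\alpha>\bar f(\bar x)$, and put $\beta=\alpha-q(\bar x)$. We have $f-q\le\beta$ on some ball $B(\bar x,\delta)$, and $f-q\le0$ everywhere. Therefore
$$
x\mapsto q(x)+\beta+|\beta|\delta^{-1}\|x-\bar x\|
$$
is a continuous convex majorant of $f$ with value $\alpha$ at $\bar x$. It is $R$-bounded from above, or Lipschitz, whenever $q$ is. Lemma \ref{l:min} yields a member $g$ of the required family with $g(\bar x)\le\alpha$.
\end{proof}

A function with a Lipschitz majorant is majorized by some $q=c+k\|\cdot\|$. So the last case of the proposition gives the representations in \cite{G18,GT}.

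\begin{remark}\label{r:dich}
For a continuous function $f$ on a Banach space there are only two possibilities: either $f$ is representable, or each of its convex majorants takes the value $+\infty$. Indeed, if $q$ is a real-valued convex majorant, its lower semicontinuous hull is convex and lies between $f$ and $q$. By Baire's theorem the hull is bounded from above on a ball, so it is continuous, and Proposition \ref{p:env} applies.
\end{remark}

\section{The lower envelope representation of functions by continuous minimal convex majorants}\label{s3}

It remains to decide when a continuous convex majorant exists. We begin with a form of Hartman's construction that keeps track of the radius.

\begin{lemma}\label{l:glue}
Let $C_1\subset C_2\subset\cdots$ be nonempty convex sets whose union is dense in $X$, and let $0=r_0<r_1<\cdots$ tend to $R\le\infty$. Suppose that $f$ is bounded from above on each set $D_n=\{x\mid d(x,C_n)\le r_n\}$, $n\in\N$. Then $f$ has a real-valued convex majorant that is Lipschitz on every ball of radius less than $R$.
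\end{lemma}

\begin{proof}
Choose $M_n\ge0$ with $f\le M_n$ on $D_n$, and put
$$
q(x)=M_1+\sum_{n=1}^\infty\frac{M_{n+1}}{r_n-r_{n-1}}\bigl(d(x,C_n)-r_{n-1}\bigr)^+.
$$
The terms are nonnegative, convex and Lipschitz. If $a\in X$ and $r<R$, then $d(a,C_n)+r\le r_{n-1}$ for all large $n$. Hence all but finitely many terms vanish on $B(a,r)$, and $q$ is finite and Lipschitz there.

The sets $D_n$ increase and cover $X$. On $D_1$ we have $f\le M_1\le q$. On $D_{n+1}\setminus D_n$ the $n$th term of the series is at least $M_{n+1}$, so again $f\le q$.
\end{proof}

We call $f$ \emph{dually bounded from above} if there are $m\in\R$ and a mapping $\Phi:\{x\mid f(x)>m\}\to X^*$ with bounded range such that
\begin{equation}\label{e:dual}
\langle\Phi(x),x\rangle=1,\qquad \Phi(x)\to0\ \text{weak}^*\ \text{as } f(x)\to+\infty.
\end{equation}
The second requirement means that for all $y\in X$ and $\varepsilon>0$ there is $t\ge m$ such that $|\langle\Phi(x),y\rangle|\le\varepsilon$ whenever $f(x)>t$. No regularity of $\Phi$ is assumed.

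For instance, if $f$ is bounded from above on bounded sets, one can choose $\Phi(x)$ of norm $1/\|x\|$, and the convergence in \eqref{e:dual} even holds in norm. This includes all functions with a Lipschitz or quadratic majorant.

\begin{theorem}\label{th:exist}
For a $u$-proper function $f$ on a normed space $X$ the following are equivalent:

$(a)$ $\Sigma^+_C(f)\ne\varnothing$;

$(b)$ $f$ is dually bounded from above;

$(c)$ there are $r>0$ and an increasing sequence of nonempty convex sets $C_n$ with dense union such that $f$ is bounded from above on each $C_n+rB$.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. Take $g\in\Sigma^+_C(f)$, and choose $m$ and $r>0$ with $g\le m$ on $rB$. For each $x$ with $f(x)>m$ choose a subgradient $x^*$ of $g$ at $x$. If $g(y)<f(x)$, then $\langle x^*,y-x\rangle\le g(y)-g(x)<0$. With $y=0$ this gives $\langle x^*,x\rangle>0$, so we may set $\Phi(x)=x^*/\langle x^*,x\rangle$. Then $\langle\Phi(x),x\rangle=1$, and
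$$
\langle\Phi(x),y\rangle<1\quad\text{whenever } g(y)<f(x).
$$
Taking $y\in rB$, we get $\|\Phi(x)\|\le1/r$. For arbitrary $y$ and $\varepsilon>0$ we get $|\langle\Phi(x),y\rangle|<\varepsilon$ as soon as $f(x)>\max\{m,g(y/\varepsilon),g(-y/\varepsilon)\}$.

$(b)\Rightarrow(c)$. Choose $r>0$ with $r\|\Phi(x)\|\le1/3$ on the domain of $\Phi$, and put
$$
C_n=\{y\in X\mid\langle\Phi(x),y\rangle\le1/3\ \text{for all $x$ with } f(x)>m+n\}.
$$
These sets are convex, contain $0$ and increase. By \eqref{e:dual} they cover $X$. A point $x\in C_n+rB$ with $f(x)>m+n$ would satisfy $1=\langle\Phi(x),x\rangle\le2/3$. Thus $f\le m+n$ on $C_n+rB$.

$(c)\Rightarrow(a)$. Let $r_n$ increase strictly to $r$. Then the sets $D_n$ of Lemma \ref{l:glue} lie in $C_n+rB$. Apply that lemma and then Lemma \ref{l:min}.
\end{proof}

\begin{theorem}\label{th:balls}
Let either $X$ be separable and $0<R\le\infty$, or $X$ be arbitrary and $R=\infty$. For a $u$-proper function $f$, the family $\Sigma^+_R(f)$ is nonempty if and only if $f$ is $R$-bounded from above.
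\end{theorem}

\begin{proof}
Necessity is clear. For sufficiency, by Lemma \ref{l:min} it is enough to check the hypothesis of Lemma \ref{l:glue}. Fix $0=r_0<r_1<\cdots$ tending to $R$. If $R=\infty$, take $C_n=nB$; then each $D_n$ is bounded.

If $X$ is separable, take a dense sequence $(x_n)$ and put $C_n=\conv\{x_1,\dots,x_n\}$. This set is compact, so it has a finite $(r_{n+1}-r_n)$-net. The balls of radius $r_{n+1}<R$ centred at the points of the net cover $D_n$. Hence $f$ is bounded from above on $D_n$.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{th:main}
Let $f$ be a $u$-proper function on a real normed space $X$.

$(i)$ The function $f$ is the lower envelope of $\Sigma^+_C(f)$ if and only if it is upper semicontinuous and dually bounded from above.

$(ii)$ Let $X$ be separable. Then $f$ is the lower envelope of $\Sigma^+_C(f)$ if and only if it is upper semicontinuous and there is $r>0$ such that
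$$
\sup_{y\in B(x,r)}f(y)<+\infty\quad\text{for all }x\in X.
$$
In this case $f$ is also the lower envelope of a countable subfamily of $\Sigma^+_C(f)$.

$(iii)$ Let either $X$ be separable and $0<R\le\infty$, or $X$ be arbitrary and $R=\infty$. Then $f$ is the lower envelope of $\Sigma^+_R(f)$ if and only if it is upper semicontinuous and $R$-bounded from above.
\end{theorem}

\begin{proof}
Since $f<+\infty$, a family with lower envelope $f$ is nonempty. An infimum of continuous functions is upper semicontinuous. So the conditions are necessary, by Theorem \ref{th:exist} in $(i)$, Lemma \ref{l:radius} in $(ii)$, and Theorem \ref{th:balls} in $(iii)$.

For sufficiency, Theorem \ref{th:exist} in $(i)$ and Theorem \ref{th:balls} in $(iii)$ supply a majorant to which Proposition \ref{p:env} applies, and $\bar f=f$. Sufficiency in $(ii)$ follows from $(iii)$ with $R=r$.

Finally, by \eqref{e:rep} the set $\{(x,t)\in X\times\R\mid f(x)<t\}$ is the union of the open sets $\{(x,t)\mid g(x)<t\}$, $g\in\Sigma^+_C(f)$. If $X$ is separable, countably many of them have the same union. The corresponding functions $g$ have lower envelope $f$.
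\end{proof}

Applying the theorem to $-f$ gives its counterpart for maximal concave minorants. In particular, a real-valued function on a separable normed space is the upper envelope of its continuous maximal concave minorants if and only if it is lower semicontinuous and bounded from below on each ball of some fixed radius.

\begin{example}
In finite dimensions every upper semicontinuous $u$-proper function is bounded from above on balls, and hence is representable. For an infinite-dimensional example, let $X=\ell_2$ with unit vectors $e_n$, and let $f(x)=\sum_{n\ge1}x_n^n$. On $B(a,r)$ we have $|x_n|\le|a_n|+r$, so for $r<1$ the series converges uniformly there to a bounded continuous function. Thus $f$ is the lower envelope of $\Sigma_1^+(f)$. Since $f(re_n)=r^n$, the families $\Sigma^+_R(f)$ with $R>1$ are empty, and so is $\Sigma^+_{Lip}(f)$.
\end{example}

\begin{example}\label{ex:bad}
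On $\ell_2$ let $f(x)=\sum_{n\ge2}(x_1x_n)^n$. Each point has a neighbourhood on which $|x_1x_n|\le1/2$ for all large $n$, so $f$ is continuous. But $f(2r^{-1}e_1+re_n)=2^n$ for $n\ge2$, so for every $r>0$ the function is unbounded from above on $B(2r^{-1}e_1,r)$. It is not representable, and by Remark \ref{r:dich} all its convex majorants take the value $+\infty$.
\end{example}

\section{Nonseparable spaces and the reduction to subspaces of smaller density}\label{s4}

We first show that the criterion in Theorem \ref{th:main}$(ii)$ characterizes separable spaces.

\begin{theorem}\label{th:nonsep}
Let $X$ be a nonseparable normed space and $0<r<\infty$. There is a function $f:X\to[0,\infty)$ that is Lipschitz on every ball of radius $r$ and has no real-valued convex majorant. In particular, $f$ is not representable, although its restriction to every separable subspace is.
\end{theorem}

\begin{proof}
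Put $L=2r+3$ and let $\omega_1$ be the first uncountable ordinal. No countable set spans a dense subspace of $X$. So we can choose recursively $x_\beta$, $\beta<\omega_1$, at distance at least $L$ from $\operatorname{span}\{x_\alpha\mid\alpha<\beta\}$.

For $\alpha<\beta$ put $z_{\alpha\beta}=x_\alpha+x_\beta$. These points are at mutual distances at least $L$. Indeed, if $\beta'<\beta$, then $z_{\alpha\beta}-z_{\alpha'\beta'}\in x_\beta+\operatorname{span}\{x_\gamma\mid\gamma<\beta\}$. If $\beta'=\beta$, the difference is $x_\alpha-x_{\alpha'}$.

Following a classical device, choose for each $\beta<\omega_1$ an injection $c_\beta:\{\alpha\mid\alpha<\beta\}\to\N$. Set
$$
f(x)=\sum_{\alpha<\beta<\omega_1}c_\beta(\alpha)\bigl(1-\|x-z_{\alpha\beta}\|\bigr)^+.
$$
A ball of radius $r$ meets at most one of the balls $B(z_{\alpha\beta},1)$, so $f$ is Lipschitz on it.

Suppose that $g\ge f$ is real-valued and convex. For some $n$ the set $A=\{\alpha\mid g(2x_\alpha)\le n\}$ is uncountable. Choose $\beta\in A$ with infinitely many predecessors $\alpha$ in $A$. For each of them
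$$
c_\beta(\alpha)=f(z_{\alpha\beta})\le\tfrac12g(2x_\alpha)+\tfrac12g(2x_\beta)\le n,
$$
which contradicts the injectivity of $c_\beta$. The assertion about separable subspaces follows from Theorem \ref{th:main}$(ii)$.
\end{proof}

So separable subspaces do not detect representability, and one may try larger ones. The \emph{density} of a space is the least cardinality of a dense subset. For an uncountable cardinal $\kappa$ consider the following property.

\begin{quote}
$M(\kappa)$: Let $\mathcal A$ be any family of subsets of a nonempty set $I$ such that every subfamily of cardinality less than $\kappa$ has a common point. Then there is a countably additive probability measure $\mu$, defined on all subsets of $I$, with $\mu(A)=1$ for every $A\in\mathcal A$.
\end{quote}

For regular $\kappa$ these families are exactly the subfamilies of proper $\kappa$-complete filters. Related measure extension axioms are discussed in \cite{Fre}.

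\begin{theorem}\label{th:measure}
For an uncountable cardinal $\kappa$ the following are equivalent:

$(a)$ $M(\kappa)$ holds;

$(b)$ a real-valued function on an arbitrary normed space is representable whenever its restrictions to all closed subspaces of density less than $\kappa$ are representable;

$(c)$ for every set $\Gamma$, a continuous function on $\ell_1(\Gamma)$ has a real-valued convex majorant whenever its restrictions to all closed subspaces of density less than $\kappa$ are representable.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. Let $I$ be the set of closed subspaces of $X$ of density less than $\kappa$, and suppose that $f|_Y$ is representable for each $Y\in I$. Every convergent sequence lies, with its limit, in some $Y\in I$. Hence $f$ is upper semicontinuous, and it suffices to verify condition $(c)$ of Theorem \ref{th:exist}.

Any set of fewer than $\kappa$ vectors lies in some $Y\in I$. So $M(\kappa)$ gives a probability measure $\mu$ on all subsets of $I$ such that
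\begin{equation}\label{e:fine}
\mu\{Y\mid x\in Y\}=1\quad\text{for all }x\in X.
\end{equation}
For each $Y\in I$ choose a continuous convex majorant $g_Y$ of $f|_Y$, and extend it by $+\infty$ outside $Y$. The sets
$$
I_m=\{Y\in I\mid g_Y\le m\ \text{on } Y\cap m^{-1}B\},\qquad m\in\N,
$$
cover $I$, so one of them has positive measure. Conditioning on it preserves \eqref{e:fine}, and we may assume $\mu(I_m)=1$.

The average of the functions $g_Y$ need not be finite, so we use their distributions instead. Put $r=1/(4m)$ and
$$
A_n=\bigl\{x\in X\bigm|\|x\|\cdot\mu\{Y\mid g_Y(2x)>n\}\le r\bigr\},\qquad C_n=\conv A_n.
$$
The sets $A_n$ contain $0$ and increase. By \eqref{e:fine} and countable additivity they cover $X$. We claim that $f\le\max\{m,n\}$ on $C_n+rB$.

Let $x=\sum_{j=1}^N\lambda_jx_j+v$, where $x_j\in A_n$, $\lambda_j\ge0$, $\sum_j\lambda_j=1$ and $\|v\|\le r$. For $Y\in I$ put
$$
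J(Y)=\{j\mid g_Y(2x_j)>n\},\qquad\varphi(Y)=\sum_{j\in J(Y)}\lambda_j\|x_j\|.
$$
By the definition of $A_n$ we have $\int\varphi\,d\mu\le r$. Hence $\{\varphi\le r\}$ has positive measure. In this set choose $Y\in I_m$ containing $v,x_1,\dots,x_N$, and write $x=y+w$ with
$$
y=\sum_{j\notin J(Y)}\lambda_jx_j,\qquad w=v+\sum_{j\in J(Y)}\lambda_jx_j.
$$
Since $2w\in Y$ and $\|2w\|\le4r=1/m$, we have $g_Y(2w)\le m$. The point $2y$ is a convex combination of $0$ and the points $2x_j$ with $j\notin J(Y)$, so $g_Y(2y)\le\max\{m,n\}$. Therefore
$$
f(x)\le g_Y(x)\le\tfrac12g_Y(2y)+\tfrac12g_Y(2w)\le\max\{m,n\},
$$
as claimed.

\smallskip
$(b)\Rightarrow(c)$ is immediate.

\smallskip
$(c)\Rightarrow(a)$. Let $I$ and $\mathcal A$ be as in $M(\kappa)$. Let $\Gamma$ be the set of all functions $u:I\to\N\cup\{\infty\}$ that are finite on the intersection of some countable subfamily of $\mathcal A$. (The intersection of the empty subfamily is $I$.) Since $\kappa$ is uncountable,
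\begin{equation}\label{e:common}
\text{if $S\subset\Gamma$ and $|S|<\kappa$, there is $i\in I$ with $u(i)<\infty$ for all $u\in S$.}
\end{equation}

\emph{Step 1: construction of a function.} On $X=\ell_1(\Gamma)$, with unit vectors $e_u$, define
$$
p_{n,i}(x)=\sum_{u\in\Gamma,\ u(i)>n}|x(u)|,\qquad p_n(x)=\inf_{i\in I}p_{n,i}(x),\qquad f(x)=\sum_{n=1}^\infty\bigl(p_n(x)-1\bigr)^+.
$$
Each $p_{n,i}$ is a seminorm not exceeding the norm. The functions $p_n$ are $1$-Lipschitz, and $p_{n+1}\le p_n$.

Let $Y\subset X$ be a closed subspace of density less than $\kappa$. Vectors of $X$ have countable supports, so all vectors of $Y$ are supported in one set $S$ with $|S|<\kappa$. Choose $i$ by \eqref{e:common}. Then $p_{n,i}(y)\to0$ for every $y\in Y$. Consequently $p_n\le p_{n,i}\le1$ on the ball $B(y,1/2)$ of $X$ for all large $n$.

It follows that $f$ is finite and continuous near each point of $Y$, and that $\sum_n(p_{n,i}-1)^+$ restricts to a continuous convex majorant of $f|_Y$. Every point of $X$ belongs to such a subspace, so $f$ is continuous on $X$. By Proposition \ref{p:env} each $f|_Y$ is representable. Thus $(c)$ gives a convex function $g:X\to\R$ with $g\ge f$. The sets
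$$
\Gamma_n=\{u\in\Gamma\mid g(4e_u)\le n\}
$$
increase and cover $\Gamma$.

\emph{Step 2: finitely additive measures.} We show that for each $n$ there is a finitely additive probability $\nu_n$ on all subsets of $I$ with
\begin{equation}\label{e:kelley}
\nu_n\{u\le n\}\ge\tfrac12\quad\text{for all }u\in\Gamma_n.
\end{equation}
Here $\{u\le n\}$ stands for $\{i\in I\mid u(i)\le n\}$. We use the separation argument behind Kelley's intersection numbers \cite{Kel}.

We may assume $\Gamma_n\ne\varnothing$. Let $K\subset\ell_\infty(I)$ be the convex hull of the indicators $\mathbf 1_{\{u\le n\}}$, $u\in\Gamma_n$. Given a convex combination $\psi=\sum_u\lambda_u\mathbf 1_{\{u\le n\}}$ of these, put $x=4\sum_u\lambda_ue_u$. Then
$$
n\bigl(p_n(x)-1\bigr)\le f(x)\le g(x)\le n,
$$
so $p_n(x)\le2$. As $p_{n,i}(x)=4(1-\psi(i))$, this means that $\sup\psi\ge1/2$.

Thus $K$ is disjoint from the open convex set $W=\{\chi\in\ell_\infty(I)\mid\sup\chi<1/2\}$. Choose a nonzero continuous linear functional $\Lambda$ with $\sup_W\Lambda\le\inf_K\Lambda$. Since $W$ contains all nonpositive functions, $\Lambda$ is positive, and we may normalize it by $\Lambda(\mathbf 1_I)=1$. Since $W$ contains all constants less than $1/2$, we have $\Lambda\ge1/2$ on $K$. So $\nu_n(E)=\Lambda(\mathbf 1_E)$ satisfies \eqref{e:kelley}.

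\emph{Step 3: passage to a limit.} For $E\subset I$ let $\nu(E)$ be the limit of $\nu_n(E)$ along a fixed free ultrafilter on $\N$. Then $\nu$ is a finitely additive probability. We claim that
\begin{equation}\label{e:tight}
\lim_{k\to\infty}\nu\{v\le k\}\ge\tfrac12\quad\text{for all }v\in\Gamma.
\end{equation}
If this fails for some $v$, then for each $k$ there are infinitely many $n$ with $\nu_n\{v\le k\}<1/2$. Choose $n_1<n_2<\cdots$ with $\nu_{n_k}\{v\le k\}<1/2$. Define $u(i)=n_{v(i)}$, where $n_\infty=\infty$. Then $u\in\Gamma$ and $\{u\le n_k\}=\{v\le k\}$. For large $k$ we have $u\in\Gamma_{n_k}$, which contradicts \eqref{e:kelley}.

\emph{Step 4: the countably additive part.} In the manner of the Yosida--Hewitt decomposition \cite{YH}, put
$$
\mu_v(E)=\lim_{k\to\infty}\nu(E\cap\{v\le k\}),\qquad\mu(E)=\inf_{v\in\Gamma}\mu_v(E).
$$
Each $\mu_v$ is finitely additive. For $v,w\in\Gamma$ we have $\max\{v,w\}\in\Gamma$ and $\mu_{\max\{v,w\}}\le\min\{\mu_v,\mu_w\}$. So the family $(\mu_v)$ is directed downwards, and its infimum $\mu$ is finitely additive. By \eqref{e:tight}, $\mu(I)\ge1/2$. For $A\in\mathcal A$, the function equal to $1$ on $A$ and to $\infty$ elsewhere belongs to $\Gamma$, whence $\mu(I\setminus A)=0$.

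Let $E$ be the union of disjoint sets $E_j$, $j\in\N$, and let $\varepsilon>0$. Choose $v_j\in\Gamma$ with $\mu_{v_j}(E_j)\le\mu(E_j)+2^{-j}\varepsilon$. Define $v=\max\{v_j,j\}$ on $E_j$ and $v=1$ outside $E$. This function is finite wherever all the $v_j$ are, so $v\in\Gamma$. For every $k$,
$$
\nu(E\cap\{v\le k\})=\sum_{j\le k}\nu(E_j\cap\{v_j\le k\})\le\sum_{j=1}^\infty\mu(E_j)+\varepsilon.
$$
Hence $\mu(E)\le\sum_j\mu(E_j)$. The reverse inequality follows from finite additivity and nonnegativity. Thus $\mu/\mu(I)$ is the measure required in $M(\kappa)$.
\end{proof}

We recall two facts from set theory \cite[Chapters 10 and 20]{Jech}. By Ulam's theorem, if a set of cardinality $\kappa$ carries a countably additive probability that is defined on all subsets and vanishes on points, then there is a weakly inaccessible cardinal not exceeding $\kappa$. A regular uncountable cardinal $\kappa$ is \emph{strongly compact} if every proper $\kappa$-complete filter extends to a $\kappa$-complete ultrafilter.

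\begin{corollary}\label{c:card}
Let $\kappa$ be an uncountable cardinal.

$(i)$ If there is no weakly inaccessible cardinal $\le\kappa$, then some continuous function on a Banach space has no real-valued convex majorant but is representable on every closed subspace of density less than $\kappa$.

$(ii)$ If $\kappa$ is strongly compact, then a real-valued function on a normed space is representable if and only if it is representable on every closed subspace of density less than $\kappa$.
\end{corollary}

\begin{proof}
In $(i)$, take $|I|=\kappa$ and $\mathcal A=\{I\setminus\{i\}\mid i\in I\}$. Ulam's theorem shows that $M(\kappa)$ fails, and so does condition $(c)$ of Theorem \ref{th:measure}.

In $(ii)$, any family $\mathcal A$ as in $M(\kappa)$ is contained in a $\kappa$-complete ultrafilter, which defines a countably additive two-valued probability. So Theorem \ref{th:measure} gives sufficiency. Restrictions of a real-valued representable function to subspaces are representable by Proposition \ref{p:env}.
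\end{proof}

Part $(i)$ applies in ZFC to $\aleph_1,\aleph_2,\dots,\aleph_\omega$, for example. If ZFC is consistent, it remains so when one assumes that there are no weakly inaccessible cardinals, and then $(i)$ applies to every uncountable $\kappa$.

\section{Minimal convex majorants supporting a function at a point}\label{s5}

Gorokhovik \cite[Theorems 3.8 and 3.11]{G22} described the points where the envelope is attained for functions with a Lipschitz bound. After subtraction of a convex majorant, his arguments apply to the whole class found in Theorem \ref{th:main}.

\begin{theorem}
Let $f$ be a representable $u$-proper function and let $f(\bar x)\in\R$. The infimum in \eqref{e:rep} is attained at $\bar x$ if and only if there are $k,\delta>0$ such that
\begin{equation}\label{e:calm}
f(x)\le f(\bar x)+k\|x-\bar x\|\quad\text{for all }x\in B(\bar x,\delta).
\end{equation}
If $X$ is complete, such points are dense in $\{x\mid f(x)\in\R\}$.
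\end{theorem}

\begin{proof}
Condition \eqref{e:calm} is necessary because continuous convex functions are locally Lipschitz. For the other assertions fix $q\in\Sigma^+_C(f)$ and put $h=q-f\ge0$. Suppose that $h(z)<\infty$ and, for some $l>0$,
\begin{equation}\label{e:cone}
h(x)\ge h(z)-l\|x-z\|\quad\text{for all }x\in X.
\end{equation}
Then $q-h(z)+l\|\cdot-z\|$ is a continuous convex majorant of $f$ that agrees with $f$ at $z$. By Lemma \ref{l:min} the infimum is attained at $z$.

If \eqref{e:calm} holds, then the inequality in \eqref{e:cone} holds with $z=\bar x$ and some $l$ on a ball $B(\bar x,\delta')$, since $q$ is locally Lipschitz. Increasing $l$ so that $l\delta'\ge h(\bar x)$ makes it hold everywhere.

Finally, let $X$ be complete and $f(a)\in\R$. The function $h$ is lower semicontinuous. For each $l>0$, Ekeland's principle \cite{Eke} gives a point $z$ that satisfies \eqref{e:cone} and $h(z)+l\|z-a\|\le h(a)$. These points tend to $a$ as $l\to\infty$.
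\end{proof}

In particular, a locally Lipschitz function on a separable normed space is the pointwise \emph{minimum} of its continuous minimal convex majorants if and only if it is bounded from above on each ball of some fixed radius.

\section{Conclusion}

Passing from $\Sigma^+_{Lip}(f)$ to $\Sigma^+_C(f)$ removes all growth restrictions from the lower envelope representation. Besides upper semicontinuity, a separable space requires only a common radius of boundedness from above. A general normed space requires the global condition \eqref{e:dual}. By Theorem \ref{th:measure} and Corollary \ref{c:card}, one cannot prove in ZFC, if it is consistent, that this condition can be checked on subspaces of some fixed density.

For $\kappa=\aleph_1$, Theorem \ref{th:nonsep} shows that the reduction to subspaces fails on every nonseparable space. For larger $\kappa$ our counterexamples use the geometry of $\ell_1(\Gamma)$. We do not know exactly which cardinals admit the reduction when only Hilbert spaces are considered.

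\end{document}
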